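\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Gc}{\mathcal{G}_{\rm contr}}
\newcommand{\Gd}{\mathcal{G}_{\rm drift}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\bf Exact-Time Attainable Sets on Graphs for\\ Bilinear Systems with Arc Controls and Arbitrary Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

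\begin{document}
\maketitle

\begin{abstract}
We determine the attainable sets of the real bilinear system $\dot X=(A+\sum u_{ij}E_{ij})X$, $X(0)=I$, where unbounded piecewise constant controls act on the arcs $(i,j)$, $i\neq j$, of an arbitrary digraph. For every drift $A$ and every $T>0$, the set attainable at time exactly $T$ is the whole coset $e^{TA}\G_0$. Here $\G_0$ is the connected group whose Lie algebra is the ideal generated by the control matrices. Accessibility is not assumed, and the number of switchings is bounded by a polynomial in the number of nodes. We describe $\G_0$ explicitly by means of a graph whose vertices are the controlled arcs. The coset formula extends to analytic time-varying drifts and to all rank-one nilpotent control matrices. For a single traceless control matrix of higher rank, it fails for some drift. When diagonal controls are added, we give a necessary and sufficient graph condition for the formula to hold for every constant drift.
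\end{abstract}

\section{Introduction}
In a bilinear system the controls multiply the state, and the transition matrix evolves on a Lie group. The matrices attainable at time $T$ lie in a coset $e^{TA}\G_0$, where $A$ is the drift, and they have nonempty interior in it \cite{Br72,JS}. For linear systems the analogous inclusion is an equality, by Kalman's theorem. For bilinear systems it is often strict. Equality was proved by Brockett \cite{Br72} when the Lie algebra of $\G_0$ is abelian, and by Hirschorn \cite{Hi} when the subalgebra generated by the control matrices is an ideal of it. The semigroup criteria for noncompact semisimple groups \cite{JK,CCSV} address a different question, namely whether an accessible system is controllable in unspecified time.

When the controls are link weights of a network, one would like to read the answer from graphs. This has been done for the controllability of driftless systems \cite{TBG,CZL}. Wang, Li, Li, Petersen and Shi \cite{W} added a drift and attached two graphs to the system, one to the drift and one to the controls; a structural version is in \cite{W2}. On ${\rm SL}(n)$ and ${\rm GL}^+(n)$ they characterized accessibility when the controlled graph consists of sufficiently large strongly connected pieces. They noted that controllability with drift is hard to verify without compactness. They closed by asking how the two graphs determine the controllable submanifolds of a system that is not controllable or not accessible.

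Recent work has established controllability in short time for particular systems. Abdelgalil and Georgiou \cite{AG} proved that $\dot X=(A+BK(t))X$ attains all of ${\rm GL}^+(n)$ at every positive time if $(A,B)$ is controllable. There the controls have access to the full state. Agrachev, Kazandjian and Pozzoli \cite{AKP} proved small-time controllability of a single-input system on ${\rm SL}(2)$, and of a Heisenberg extension with more inputs. They also showed that the property is lost on the universal cover of ${\rm SL}(2)$, so it is not a property of the Lie algebra alone. The general sufficient condition of Beauchard and Pozzoli \cite{BP} assumes that the flows of certain quadratic brackets can already be approximated, in both directions, in small time.

In this paper we answer the closing question of \cite{W} for all systems with off-diagonal controls. We prove that
\[
\cR_T=e^{TA}\G_0\qquad\text{for every drift $A$, every controlled digraph and every $T>0$}
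\]
(Theorem \ref{thm:coset}). The group $\G_0$ is assembled from abelian, symplectic and special linear pieces along a partial order (Theorem \ref{thm:structure}). If diagonal controls are also present, we determine exactly which control patterns keep the formula valid for every constant drift (Theorem \ref{thm:diag}).

The difficulty is that the control directions become available in a fixed temporal order. An impulse on an arc produces a transvection, that is, a matrix $I+x\xi$ with $\xi x=0$. We show that time-ordered products of these transvections, on any interval however short, fill the group that they generate. Several ingredients have precedents. The substitution that linearizes the motion of one vector comes from discrete-time rank-one systems \cite{GTZ,EM}. Graphs of transvections, and the alternative between linear and symplectic groups, are familiar in group theory \cite{McL,BH,Eb}. Brockett \cite{Br83} classified the Lie algebras of minimal single-input single-output feedback loops. A matrix factorization of bounded length is also used in \cite{AG}. The new step is Lemma \ref{lem:stable}, which passes from steering one vector to steering the whole matrix.

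Section \ref{sec:pre} fixes notation. Section \ref{sec:arc} treats arc controls, Section \ref{sec:diag} adds diagonal controls, and Section \ref{sec:conc} concludes. The proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Bilinear Control Systems on Matrix Groups}
All matrices are real, and $n\ge2$. Consider the system
\begin{equation}\label{eq:sys}
\dot X(t)=\Big(A(t)+\sum_{\alpha=1}^m u_\alpha(t)\mathsf B_\alpha\Big)X(t),\qquad X(0)=I,
\end{equation}
on $n\times n$ matrices. The controls $u_\alpha$ are piecewise constant, with no bound on their values. The drift is real analytic in $t\in\R$, and it is constant unless we say otherwise. The \emph{attainable set} $\cR_T$ consists of all values $X(T)$.

Let $\Phi$ be the solution for $u=0$, and put $N_\alpha(t)=\Phi(t)^{-1}\mathsf B_\alpha\Phi(t)$. Then $Y=\Phi^{-1}X$ satisfies
\begin{equation}\label{eq:Y}
\dot Y=\sum_\alpha u_\alpha(t)N_\alpha(t)Y.
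\end{equation}
Let $\g_0$ be the Lie algebra generated by all $N_\alpha(t)$. By analyticity, the times in any one interval suffice to generate it. Let $\G_0$ be the connected Lie subgroup with Lie algebra $\g_0$, carrying its Lie group topology. Equation \eqref{eq:Y} gives
\[
\cR_T\subset\Phi(T)\G_0 .
\]
For constant drift, $\Phi(T)=e^{TA}$, and $\g_0$ is the ideal generated by the $\mathsf B_\alpha$ in the Lie algebra $\g$ generated by $A,\mathsf B_1,\dots,\mathsf B_m$. The system is accessible on a connected group if and only if $\g$ is the Lie algebra of that group \cite{JS}.

We use three classical facts.

\begin{theorem}[See \cite{JS,Kr,St}]\label{thm:known}
$(i)$ If a set generates the Lie algebra of a connected Lie group, then its one-parameter subgroups generate the group.

$(ii)$ Suppose a family of analytic vector fields on a $d$-dimensional manifold has full Lie rank at $p$. For every $\varepsilon>0$, the points reached from $p$ by following at most $d$ of the fields in turn, forward in time and for total time less than $\varepsilon$, contain a nonempty open set.

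$(iii)$ Each of ${\rm SL}(r,\R)$ and ${\rm Sp}(2r,\R)$ is the product of a fixed sequence of $O(r^2)$ root subgroups.
\end{theorem}

Part $(iii)$ follows from the Gauss decomposition. The big cell is open and dense, so its square is the group, and its diagonal factor lies in a fixed product of $O(r)$ root subgroups. All constants implied by $O(\cdot)$ in this paper are absolute.

We write $e_i$ for the standard basis and $E_{ij}=e_ie_j^\top$. Covectors are rows, and $x^\perp$ is the space of rows that annihilate $x$. For a space $\cB$ of columns and a space $\cC$ of rows, $\cB\otimes\cC$ is the span of the matrices $x\xi$ with $x\in\cB$ and $\xi\in\cC$.

\subsection{Graph Theory}
Paths and cycles are directed, and every node is reachable from itself. A \emph{strong component} is a class of mutually reachable nodes. For strong components we write $\sigma\prec\tau$ if $\sigma\ne\tau$ and $\tau$ is reachable from $\sigma$. A strong component is \emph{acyclic} if it is a single node without a self-loop, and \emph{cyclic} otherwise.

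As in \cite{W}, let $\mathrm V=\{1,\dots,n\}$. The drift graph $\Gd$ has the arcs $(i,j)$ with $i\ne j$ and $[A]_{ij}\neq0$. The controlled graph $\Gc$ has the arcs $(i,j)$ with $i\neq j$ for which $E_{ij}$ is a control matrix. Diagonal controls are recorded separately, so $\Gc$ has no self-loops. The \emph{union graph} is $\Gd\cup\Gc$.

\section{Attainable Sets under Arc Controls}\label{sec:arc}
We first consider
\begin{equation}\label{eq:arc}
\dot X=\Big(A+\sum_{\alpha=1}^m u_\alpha(t)\,b_\alpha c_\alpha\Big)X,\qquad X(0)=I,\qquad c_\alpha b_\alpha=0,
\end{equation}
where $b_\alpha$ is a nonzero column and $c_\alpha$ is a nonzero row. Thus every control matrix is nilpotent of rank one. A controlled arc $\alpha=(i,j)$ is the case $b_\alpha=e_i$, $c_\alpha=e_j^\top$. Put
\[
\cB_\alpha=\spn\{A^kb_\alpha:k\ge0\},\qquad \cC_\alpha=\spn\{c_\alpha A^k:k\geq0\}.
\]
For a set $\sigma$ of inputs, $\cB_\sigma$ and $\cC_\sigma$ denote the sums of these spaces over $\alpha\in\sigma$.

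\begin{definition}\label{def:transfer}
The transfer graph $\Gamma$ has the inputs $1,\dots,m$ as vertices. It has an arc $(\alpha,\beta)$, possibly a self-loop, when $\cC_\alpha\cB_\beta\ne0$.

A cyclic strong component $\sigma$ of $\Gamma$ is symplectic if there are $\mu\in\R$ and nonzero reals $\lambda_\alpha$, $\alpha\in\sigma$, such that, with $A_\mu=A-\mu I$,
\begin{equation}\label{eq:symp}
\lambda_\alpha\,c_\alpha A_\mu^kb_\beta=(-1)^{k+1}\lambda_\beta\,c_\beta A_\mu^kb_\alpha\qquad(\alpha,\beta\in\sigma,\ k\ge0).
\end{equation}
The other cyclic strong components are called linear.
\end{definition}

For arc controls, $\Gamma$ joins $(i,j)$ to $(i',j')$ when $[A^k]_{ji'}\neq0$ for some $k\ge0$. By the Cayley--Hamilton theorem, it suffices to check \eqref{eq:symp} for $k<2n$.

\subsection{Main Results}
Our main theorem needs no hypothesis on the graphs.

\begin{theorem}\label{thm:coset}
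For the system \eqref{eq:arc}, with any constant or real analytic time-varying drift,
\[
\cR_T=\Phi(T)\G_0\qquad\text{for every }T>0 .
\]
Every point of this set is attained at time $T$ by a control with $O(mn^7)$ switchings.
\end{theorem}

The switching bound does not depend on the drift, the time or the target. We have not tried to optimize the exponent.

Next we identify the group. For a strong component $\sigma$ of $\Gamma$, let $\g_\sigma$ and $\G_\sigma$ be the algebra $\g_0$ and the group $\G_0$ of the subsystem that uses only the inputs in $\sigma$.

\begin{theorem}\label{thm:structure}
Let the drift in \eqref{eq:arc} be constant. Let $\sigma_1,\dots,\sigma_p$ be the strong components of $\Gamma$, and put $\mathfrak n=\sum_{\sigma\prec\tau}\cB_\sigma\otimes\cC_\tau$. Then for every $T>0$,
\[
\cR_T=e^{TA}\,\G_{\sigma_1}\cdots\G_{\sigma_p}\,(I+\mathfrak n),\qquad \g_0=\g_{\sigma_1}+\dots+\g_{\sigma_p}+\mathfrak n .
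\]
The factors are as follows.

$(i)$ If $\sigma=\{\alpha\}$ is acyclic, then $\g_\sigma=\spn\{\ad_A^k(b_\alpha c_\alpha):k\ge0\}$ and $\G_\sigma=I+\g_\sigma$.

$(ii)$ If $\sigma$ is symplectic, then $\g_\sigma=\spn\{x\xi:(x,\xi)\in W_\sigma\}$, where
\[
W_\sigma=\spn\big\{\big((-A_\mu)^kb_\alpha,\ \lambda_\alpha c_\alpha A_\mu^k\big):\alpha\in\sigma,\ k\ge0\big\}.
\]

$(iii)$ If $\sigma$ is linear, then $\G_\sigma=\{g\in I+\cB_\sigma\otimes\cC_\sigma:\det g=1\}$.
\end{theorem}

Under size conditions like those of \cite{W}, the off-diagonal weights of the drift disappear from the answer.

\begin{corollary}\label{cor:graph}
Let the drift be constant, and let the controls be the arcs of $\Gc$. Suppose that every node lies on a cycle of $\Gc$. Suppose also that each strong component $\mathrm V_a$ of the union graph either has two nodes or contains a strong component of $\Gc$ with at least three nodes. Then, for every $T>0$, the set $\cR_T$ consists of all matrices $X$ such that

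$(i)$ $[X]_{ij}=0$ whenever $j$ is not reachable from $i$ in the union graph;

$(ii)$ $\det X_a=e^{T\tr A_a}$ for all $a$, where $X_a$ and $A_a$ are the principal submatrices on $\mathrm V_a$.
\end{corollary}

We can also describe where a single state can be sent. For $x\in\R^n$, let $S(x)$ be the set of inputs from which some $\beta$ with $\cC_\beta x\ne0$ is reachable in $\Gamma$.

\begin{corollary}\label{cor:state}
For the system \eqref{eq:arc} with constant drift, every $x\in\R^n$ and every $T>0$,
\[
\cR_Tx=\{z\in e^{TA}x+\cB_{S(x)}:\ S(z)=S(x)\}.
\]
\end{corollary}

A traceless matrix of rank one is nilpotent. The next result therefore shows that, for a single traceless input, Theorem \ref{thm:coset} covers every possible case.

\begin{proposition}\label{prop:converse}
Let $m=1$ in \eqref{eq:sys}, and let $\mathsf B_1\in\mathfrak{sl}(n)$ have rank at least two. Then there is a constant drift $A\in\mathfrak{sl}(n)$ such that $\cR_T\neq e^{TA}\G_0$ for every $T>0$.
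\end{proposition}

\subsection{Examples}
\noindent{\bf Example 1.} Let $p$ be a monic real polynomial of degree $n$, and consider $p(d/dt)y=u(t)y$. The drift is the companion matrix of $p$, and the only controlled arc is $(n,1)$. Both $\cB_1$ and $\cC_1$ have dimension $n$, and
\[
\sum_{k\ge0}e_1^\top A_\mu^ke_n\,s^{-k-1}=\frac1{p(s+\mu)} .
\]
So the single component of $\Gamma$ is symplectic exactly when $p(s+\mu)$ is even in $s$ for some $\mu$. For every other $p$, each matrix of determinant $e^{T\tr A}$ is attained at time $T$. For instance, $y'''=u(t)y$ attains all of ${\rm SL}(3)$ at every positive time.

\medskip
\noindent{\bf Example 2.} Let $n=5$ and $A=E_{12}+E_{23}+E_{34}+E_{45}$, and control a single arc. The arcs $(3,4)$, $(4,3)$ and $(4,2)$ give an acyclic, a symplectic and a linear component, respectively. None of the three systems is accessible on ${\rm SL}(5)$. Their attainable sets $\cR_T$ are cosets of dimensions $4$, $9$ and $15$. In the last case, $\cR_T$ is the set of all $X\in{\rm SL}(5)$ with first column $e_1$ and last row $e_5^\top$.

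\medskip
\noindent{\bf Example 3.} Take the controls $E_{12},E_{21},E_{34},E_{43}$, and put $\Omega=E_{12}-E_{21}+E_{34}-E_{43}$. Examples 4 and 7 of \cite{W} show that accessibility fails for the drifts $E_{23}+E_{41}$ and $E_{23}+E_{41}+E_{11}+E_{33}$. In both cases $\Gamma$ is one symplectic component, with $\lambda=(1,-1,1,-1)$ and with $\mu=0$ and $\mu=1/2$, respectively. The attainable sets at time $T>0$ are therefore
\[
\{X:X^\top\Omega X=\Omega\}\qquad\text{and}\qquad\{X:X^\top\Omega X=e^T\Omega\}.
\]

\section{Diagonal Controls over ${\rm SL}(n)$ and ${\rm GL}^+(n)$}\label{sec:diag}
The models of \cite{W} also admit the controls $E_{ii}-E_{jj}$ on ${\rm SL}(n)$ and $E_{ii}$ on ${\rm GL}^+(n)$. Both are covered by
\begin{equation}\label{eq:diag}
\dot X=\Big(A+\sum_{(i,j)\in\Gc}u_{ij}(t)E_{ij}+\sum_{l}v_l(t)D_l\Big)X,\qquad X(0)=I,
\end{equation}
where the $D_l$ are finitely many diagonal matrices.

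\subsection{Main Results}
We begin with a reduction that allows additional control matrices of any kind.

\begin{theorem}\label{thm:reduce}
Consider \eqref{eq:sys} with constant drift. Let $\h$ be the ideal of $\g$ generated by a finite set of rank-one nilpotent matrices in $\spn\{\mathsf B_1,\dots,\mathsf B_m\}$, and let $\mathbf H$ be its connected group. For every $T>0$:

$(i)$ the closure of $\cR_T$ in $e^{TA}\G_0$ is a union of cosets of $\mathbf H$;

$(ii)$ if $[\g,\g]\subset\h$, then $\cR_T=e^{TA}\G_0$.
\end{theorem}

\begin{remark}
If $\g\supset\mathfrak{sl}(n)$ and $\h\neq0$, then $(ii)$ applies, because $\mathfrak{sl}(n)$ is simple. So an accessible system on ${\rm SL}(n)$ with at least one controlled arc attains the whole group at every positive time. We also recover \cite[Theorem 3]{AG} for $n\ge2$. Indeed, if $(A,B)$ is controllable, the matrices $BK$ include rank-one nilpotents, and the identity $[A,x\xi]=(Ax)\xi-x(\xi A)$ gives $\g_0=\mathfrak{gl}(n)$.
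\end{remark}

\begin{definition}
Two distinct nodes are unrelated if neither lies on a cycle of $\Gc$ and neither is reachable from the other in $\Gc$.
\end{definition}

\begin{theorem}\label{thm:diag}
For the system \eqref{eq:diag}, the following are equivalent.

$(i)$ $\cR_T=e^{TA}\G_0$ for every constant drift $A$ and every $T>0$.

$(ii)$ For every constant drift $A\in\mathfrak{sl}(n)$, we have $\cR_T=e^{TA}\G_0$ for some $T>0$.

$(iii)$ $[D_l]_{ii}=[D_l]_{kk}$ for every $l$ and every pair of unrelated nodes $i,k$.
\end{theorem}

For the controls $E_{ii}$ and $E_{ii}-E_{jj}$, condition $(iii)$ says that no node touched by a diagonal control belongs to an unrelated pair.

\subsection{Examples}
\noindent{\bf Example 4.} Let $n=3$, with controls $E_{12},E_{23},E_{22}$. The controlled graph is a path, so there are no unrelated nodes, and the coset formula holds for every constant drift. For $A=E_{21}$, the set $\cR_T$ consists of all matrices with positive determinant and last row $e_3^\top$.

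\medskip
\noindent{\bf Example 5.} Remove the control $E_{12}$ from Example 4. The nodes $1$ and $2$ become unrelated, and $E_{22}$ distinguishes them. With $A=E_{21}$, every trajectory has $[X(T)]_{21}>0$ for $T>0$, although $I\in e^{TA}\G_0$.

\section{Conclusions}\label{sec:conc}
With unbounded controls on the arcs of a network, the drift creates no obstruction beyond the one seen by the Lie algebra. The attainable set at each positive time is a full coset, and for constant drift the transfer graph describes it. With diagonal controls, the coset formula holds for all constant drifts exactly when no diagonal control distinguishes two unrelated nodes.

When that condition fails, we have not determined the attainable set for each individual drift; Theorem \ref{thm:reduce} only reduces its closure to a problem modulo $\mathbf H$. We also make no claim for ${\rm SO}(n)$, whose standard controls have rank two. It would be useful to know how the required control amplitude grows as $T\to0$.

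\section*{Appendix}
\subsection*{A. Proof of Theorem \ref{thm:coset}}
Put $b_\alpha(t)=\Phi(t)^{-1}b_\alpha$ and $c_\alpha(t)=c_\alpha\Phi(t)$, so that $N_\alpha(t)=b_\alpha(t)c_\alpha(t)$. In A.1--A.3 we use only that these curves are analytic on an interval and satisfy $c_\alpha(t)b_\alpha(t)=0$.

Let $\cB_\alpha$ and $\cC_\alpha$ be the spans of the values of $b_\alpha(t)$ and $c_\alpha(t)$. These spans do not change if $t$ is restricted to a subinterval, and for constant drift they agree with Section \ref{sec:arc}. Define $\Gamma$ and $S(x)$ from them as before. The intervals $J$ below are nonempty, bounded and open.

Let $\cP_\ell(J)$ be the set of time-ordered products
\[
\big(I+s_kN_{\alpha_k}(t_k)\big)\cdots\big(I+s_1N_{\alpha_1}(t_1)\big),\qquad 0\le k\le\ell,\quad s_i\in\R,\quad t_1<\dots<t_k\text{ in }J .
\]
By Theorem \ref{thm:known}$(i)$, the factors $I+sN_\alpha(t)$ with $t\in J$ generate $\G_0$. We shall prove that $\cP_\ell(J)=\G_0$ for some $\ell=O(mn^7)$.

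\subsubsection*{A.1 Steering One Vector}
\begin{lemma}\label{lem:vector}
If $y\in\G_0x$, then $S(y)=S(x)$ and $y-x\in\cB_{S(x)}$. Conversely, these two conditions imply $y\in\cP_{2n}(J)x$ for every interval $J$.
\end{lemma}
\begin{proof}
For the first claim it suffices to take $y=(I+sN_\alpha(t))x\ne x$. Then $\cC_\alpha x\neq0$ and $y-x\in\cB_\alpha$. If $\cC_\beta y\ne0$, then either $\cC_\beta x\neq0$ or $(\beta,\alpha)$ is an arc. Hence $S(y)\subset S(x)$. Replacing $s$ by $-s$ gives the opposite inclusion.

For the converse, write $S=S(x)$. We choose inputs $\alpha_k\in S$ and increasing times $t_k$ in the left half of $J$. With
\[
b^k=b_{\alpha_k}(t_k),\qquad c^k=c_{\alpha_k}(t_k),\qquad L_k=\spn\{b^1,\dots,b^k\},
\]
we require that $b^k\notin L_{k-1}$ and that $c^k$ does not vanish identically on $x+L_{k-1}$.

This is possible as long as $L_{k-1}\ne\cB_S$. Among the $\alpha\in S$ with $\cB_\alpha\not\subset L_{k-1}$, take one with the shortest path to $\{\beta:\cC_\beta x\ne0\}$. Either $\cC_\alpha x\ne0$, or the next vertex $\beta$ on the path satisfies $\cB_\beta\subset L_{k-1}$ and $\cC_\alpha\cB_\beta\ne0$. By analyticity, both requirements then hold for this $\alpha$ except at isolated times. The process stops with $L_p=\cB_S$ for some $p\le n$.

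For $v\in\R^p$, put $x_k=x+\sum_{l\le k}v_lb^l$. Each $c^kx_{k-1}$ is a nonzero affine function of $v$. Outside the zero sets of these functions,
\[
x_k=(I+s_kb^kc^k)x_{k-1}\qquad\text{with}\qquad s_k=v_k/(c^kx_{k-1}).
\]
So $x$ can be sent to every point of an open dense subset of $x+\cB_S$ by at most $n$ ordered factors from the left half of $J$.

Apply the same argument to $y$, with decreasing times in the right half of $J$, and take inverses. It shows that every point of an open dense subset of $y+\cB_S$ can be sent to $y$ by at most $n$ ordered factors from the right half. Since $x+\cB_S=y+\cB_S$, the two subsets meet.
\end{proof}

\subsubsection*{A.2 One Cyclic Component}
In this subsection $\Gamma$ consists of one cyclic strong component. Write $\cB$ and $\cC$ for the sums of all $\cB_\alpha$ and of all $\cC_\alpha$, and put
\[
\cB^\circ=\{x\in\cB:\cC x\ne0\}.
\]
The group $\G_0$ preserves $\cB^\circ$ and $\cC$. By Lemma \ref{lem:vector},
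\begin{equation}\label{eq:trans}
\cP_{2n}(J)x=\cB^\circ\qquad\text{for all }x\in\cB^\circ\text{ and all }J.
\end{equation}
Every vertex of $\Gamma$ has an incoming and an outgoing arc. After shrinking $J$, we may therefore assume that $b_\alpha(t)\in\cB^\circ$ and $c_\alpha(t)\cB\ne0$ for all $\alpha$ and all $t\in J$. Since $c_\alpha(t)b_\alpha(t)=0$, the pairing between $\cC$ and $\cB$ has rank $r\ge2$.

The idea of the next lemma is to bring a vector $x$ repeatedly onto a control direction $b_\alpha(t)$. An impulse at such a moment does not disturb the trajectory of $x$. Pulled back to the initial time, these impulses commute, and their effects add.

\begin{lemma}\label{lem:stable}
There are an interval $J_0\subset J$ and subspaces $\Xi(x)\subset\cC\cap x^\perp$, $x\in\cB^\circ$, of a common dimension $d$, with the following properties.

$(a)$ $x\,\Xi(x)\subset\g_0$, so that $\U_x:=I+x\,\Xi(x)$ is a subgroup of $\G_0$.

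$(b)$ $c_\alpha(t)\in\Xi(b_\alpha(t))$ for all $\alpha$ and all $t\in J_0$.

$(c)$ $\Xi(gx)=\Xi(x)g^{-1}$ for all $g\in\G_0$.

$(d)$ For any $x_1,\dots,x_K\in\cB^\circ$ there is $h\in\G_0$ with $h\,\U_{x_K}\cdots\U_{x_1}\subset\cP_{O(Kn^3)}(J_0)$.
\end{lemma}
\begin{proof}
For an interval $J'\subset J$ and $\ell\ge0$, define
\[
\Xi_{J',\ell}(x)=\spn\big\{c_\alpha(t)g:\ 1\le\alpha\le m,\ t\in J',\ g\in\cP_\ell\big(J'\cap(-\infty,t)\big),\ gx\in\R b_\alpha(t)\big\}.
\]
Each spanning row $\xi=c_\alpha(t)g$ lies in $\cC\cap x^\perp$, and $x\xi$ is a multiple of $g^{-1}N_\alpha(t)g\in\g_0$. These spaces increase with $J'$ and with $\ell$. Moreover, if $J''\subset J'$ and $g\in\cP_k(J')$ uses only times that precede $J''$, then concatenation gives
\begin{equation}\label{eq:concat}
\Xi_{J'',\ell}(gx)\,g\subset\Xi_{J',\ell+k}(x).
\end{equation}

\noindent{\it Step 1: the spaces stabilize.} Let $d(\ell)$ be the minimum of $\dim\Xi_{J',\ell}(x)$ over all $J'\subset J$ and $x\in\cB^\circ$. This is a nondecreasing function with values in $\{0,\dots,n-1\}$. Hence there is $\ell\le n(2n+1)$ with
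\[
d(\ell)=d(\ell+2n+1)=:d .
\]
Choose $J_*$ and $x_*$ attaining $d(\ell+2n+1)$, and let $J_0$ be the right half of $J_*$.

By \eqref{eq:trans}, at most $2n$ factors from the left half of $J_*$ send $x_*$ to any given $x\in\cB^\circ$. So \eqref{eq:concat} gives $\dim\Xi_{J_0,\ell+1}(x)\le d$. For $J'\subset J_0$, the subspace $\Xi_{J',\ell}(x)$ of this space has dimension at least $d$. Therefore
\begin{equation}\label{eq:stable}
\Xi(x):=\Xi_{J_0,\ell+1}(x)=\Xi_{J',\ell}(x)\qquad\text{for every }J'\subset J_0,
\end{equation}
and $\dim\Xi(x)=d$. Property $(a)$ was noted above, and $(b)$ follows by taking $g=I$ in the definition.

\smallskip
\noindent{\it Step 2: equivariance.} Let $g=I+sN_\alpha(t)$ with $t\in J_0$. Apply \eqref{eq:concat} with $J'=J_0$ and $J''=J_0\cap(t,\infty)$. By \eqref{eq:stable}, we get $\Xi(gx)g\subset\Xi(x)$. The dimensions agree, so equality holds. Such elements $g$ generate $\G_0$, which proves $(c)$.

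\smallskip
\noindent{\it Step 3: ordered products.} Split $J_0$ into $Kd$ consecutive intervals. Suppose that, for some $h\in\G_0$ and $Z\subset\G_0$, all elements of $hZ$ are ordered products using only the first few intervals. Initially $h=I$ and $Z=\{I\}$.

Let $J'$ be the next interval, let $x\in\cB^\circ$, and let $L$ be a proper subspace of $\Xi(x)$. By $(c)$ and \eqref{eq:stable}, we have $\Xi(x)=\Xi_{J',\ell}(hx)h$. So there are $\alpha$, $t\in J'$ and $g\in\cP_\ell(J'\cap(-\infty,t))$ such that
\[
ghx\in\R b_\alpha(t),\qquad \xi:=c_\alpha(t)gh\in\Xi(x)\setminus L .
\]
Then
\[
\big(I+\R N_\alpha(t)\big)\,g\,hZ=gh\,(I+\R\,x\xi)\,Z .
\]
Thus at most $\ell+1$ further factors replace $(h,Z)$ by $(gh,(I+\R\,x\xi)Z)$.

Doing this $d$ times with the same $x$, we can obtain a basis $\xi_1,\dots,\xi_d$ of $\Xi(x)$. Since $\xi_ix=0$, the product of the groups $I+\R\,x\xi_i$ is $\U_x$. Taking $x=x_1,\dots,x_K$ in turn proves $(d)$, with at most $Kd(\ell+1)$ factors.
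\end{proof}

We now show that $\G_0$ is itself a product of groups $\U_x$, so that the unknown factor $h$ in $(d)$ does no harm.

\begin{lemma}\label{lem:dich}
At least one of the following holds.

{\rm(L)} $\Xi(x)=\cC\cap x^\perp$ for all $x\in\cB^\circ$.

{\rm(S)} On some interval $J_1\subset J_0$ there are analytic functions $\lambda_\alpha$ without zeros such that
\[
\lambda_\alpha(t)c_\alpha(t)b_\beta(s)=-\lambda_\beta(s)c_\beta(s)b_\alpha(t)\qquad\text{for all }\alpha,\beta\text{ and all }s,t\in J_1 .
\]
\end{lemma}
\begin{proof}
We first prove that, for $x,y\in\cB^\circ$,
\begin{equation}\label{eq:rule}
\Xi(y)x\ne0\quad\Longrightarrow\quad\Xi(x)\cap y^\perp\subset\Xi(y).
\end{equation}
Take $\eta\in\Xi(y)$ with $\eta x\ne0$, and $\xi\in\Xi(x)\cap y^\perp$. The element $I+x\xi$ of $\G_0$ fixes $y$. So $\eta+(\eta x)\xi\in\Xi(y)$ by $(c)$, and hence $\xi\in\Xi(y)$.

It follows that
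\begin{equation}\label{eq:orth}
\Xi(y)x=0\quad\Longleftrightarrow\quad\Xi(x)y=0 .
\end{equation}
Indeed, if $\Xi(y)x\ne0$ and $\Xi(x)y=0$, then \eqref{eq:rule} and equality of dimensions give $\Xi(x)=\Xi(y)$. This contradicts $\Xi(x)x=0$.

The Lie group $\G_0$ acts transitively on $\cB^\circ$. By $(c)$, the space $\Xi(x)$ therefore depends continuously on $x$. By $(b)$ and $(c)$, we have $\Xi(y)\cB\neq0$ for every $y$, so the hypothesis of \eqref{eq:rule} holds on a dense set of pairs. By continuity,
\[
\dim\big(\Xi(x)\cap\Xi(y)\big)\ge d-1\qquad\text{for all }x,y\in\cB^\circ .
\]

A family of $d$-dimensional spaces with this property either lies in one space of dimension $d+1$ or has a common subspace of dimension $d-1$. To see this, fix distinct members $P,Q$. Any member that does not contain $P\cap Q$ lies in $P+Q$. If such a member $R$ exists, then a member not contained in $P+Q$ would meet $R$ inside $P\cap Q\cap R$, whose dimension is less than $d-1$.

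In the first case, $(b)$ gives $\dim\cC\le d+1$. Then $\dim(\cC\cap x^\perp)\le d$, and (L) holds.

In the second case, the common subspace annihilates every $x\in\cB^\circ$, and hence all of $\cB$. So the restriction of each $\Xi(x)$ to $\cB$ is one-dimensional. Choose $x_0\in\cB^\circ$ and $J_1\subset J_0$ such that $c_\alpha(t)x_0\ne0$ for all $\alpha$ and all $t\in J_1$. Choose $\xi_0\in\Xi(x_0)$ with $\xi_0\cB\neq0$. By \eqref{eq:orth}, the analytic function
\[
\lambda_\alpha(t)=-\frac{\xi_0b_\alpha(t)}{c_\alpha(t)x_0}
\]
has no zeros on $J_1$.

Put $y=b_\alpha(t)$, $\eta=\lambda_\alpha(t)c_\alpha(t)$, $z=b_\beta(s)$ and $\zeta=\lambda_\beta(s)c_\beta(s)$. Then $\eta x_0=-\xi_0y\neq0$ and $\zeta x_0=-\xi_0z\neq0$. We must show that $\eta z=-\zeta y$. If $\zeta y=0$, this follows from \eqref{eq:orth}. Otherwise choose $a\neq0$ such that
\[
\xi_0y+a(\zeta y)\xi_0z=0 .
\]
With $g=I+az\zeta$, this says that $\Xi(x_0)gy=0$. Since $\eta g^{-1}\in\Xi(gy)$, \eqref{eq:orth} gives
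\[
0=\eta g^{-1}x_0=-\xi_0y+a(\eta z)\xi_0z .
\]
Adding the two equations yields $\eta z+\zeta y=0$. Thus (S) holds.
\end{proof}

\begin{lemma}\label{lem:group}
If {\rm(L)} holds, then $\G_0=\{g\in I+\cB\otimes\cC:\det g=1\}$. If {\rm(S)} holds, then $\g_0=\spn\{x\xi:(x,\xi)\in W\}$, where $W$ is the span of the pairs
\[
w_\alpha(t)=\big(b_\alpha(t),\lambda_\alpha(t)c_\alpha(t)\big),\qquad t\in J_1 .
\]
In both cases $\G_0=\U_{x_K}\cdots\U_{x_1}$ for some $x_1,\dots,x_K\in\cB^\circ$ with $K=O(n^2)$.
\end{lemma}
\begin{proof}
{\it Case {\rm(L)}.} The set $\widehat\G=\{g\in I+\cB\otimes\cC:\det g=1\}$ is a group containing $\G_0$. Choose a basis $v_i$ of $\R^n$, with dual basis $v_i^*$, such that
\[
\cB=\spn\{v_i:i\in P\},\qquad\cC=\spn\{v_j^*:j\in Q\}
\]
for some index sets $P$ and $Q$. Then $|P\cap Q|=r\ge2$. With respect to $P\setminus Q$, $P\cap Q$, $Q\setminus P$ and the remaining indices, $\widehat\G$ consists of the matrices
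\[
\begin{pmatrix}I&*&*\\0&g'&*\\0&0&I\end{pmatrix}\oplus I,\qquad g'\in{\rm SL}(r).
\]
By Theorem \ref{thm:known}$(iii)$ and row elimination, $\widehat\G$ is a fixed product of $O(n^2)$ groups $I+\R v_iv_j^*$ with $i\in P$, $j\in Q$ and $i\ne j$.

If $i\in P\cap Q$, such a group lies in $\U_{v_i}$. Otherwise take $k\in P\cap Q$ with $k\ne j$. Then
\[
I+sv_iv_j^*=\big(I+s(v_i+v_k)v_j^*\big)\big(I-sv_kv_j^*\big)\in\U_{v_i+v_k}\U_{v_k}.
\]
So $\widehat\G$ lies in a product of $O(n^2)$ groups $\U_x\subset\G_0$, and both assertions follow.

\smallskip
{\it Case {\rm(S)}.} For $w=(x,\xi)$ and $w'=(x',\xi')$ in $W$, put
\[
\omega(w,w')=\xi x',\qquad q(w)=x\xi,\qquad w\cdot w'=x\xi'+x'\xi .
\]
By (S), the form $\omega$ is alternating. Let $W_0$ be its radical.

Let $\G_0$ act on pairs by $g(x,\xi)=(gx,\xi g^{-1})$. For $w,w'\in W$, a direct computation shows that $I+s\,q(w)$ sends $w'$ to $w'+s\,\omega(w,w')w$. So the generators of $\G_0$ with times in $J_1$ act on $W$ by transvections, with vectors $w_\alpha(t)$ and covectors $\omega(w_\alpha(t),\cdot)$. This family has the same transfer graph. Lemma \ref{lem:vector}, applied in $W$, shows that $\G_0$ is transitive on $W\setminus W_0$.

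The set $W\setminus W_0$ contains $w_\alpha(t)$. By Lemma \ref{lem:stable}$(b)$ and $(c)$, we conclude that
\begin{equation}\label{eq:inU}
x\in\cB^\circ\quad\text{and}\quad\xi\in\Xi(x)\qquad\text{for every }(x,\xi)\in W\setminus W_0 .
\end{equation}
As $W\setminus W_0$ is dense, $\spn q(W)\subset\g_0$. Conversely, $[q(w),q(w')]=\omega(w,w')\,w\cdot w'$, so $\spn q(W)$ is a Lie algebra containing the generators. Hence $\g_0=\spn q(W)$.

Write $W=W_1\oplus W_0$. Choose a symplectic basis $p_i$ of $W_1$ and a basis $f_j$ of $W_0$. Then $\g_0=\mathfrak l+\mathfrak u$, where
\[
\mathfrak l=\spn q(W_1),\qquad\mathfrak u=\spn\{p_i\cdot f_j,\ f_j\cdot f_k\}.
\]
Since $\omega$ is nondegenerate on $W_1$, the first components of $W_1$ form a copy of $W_1$ in $\R^n$, and the common kernel of the second components is a complement. The algebra $\mathfrak l$ acts as $\mathfrak{sp}(W_1)$ on the copy and as zero on the complement. Its group is therefore ${\rm Sp}(W_1)$. Its root vectors are the $p_i\cdot p_j$ with $\omega(p_i,p_j)=0$.

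For $f,f'\in W_0$ we have
\[
[q(w),w'\cdot f]=\omega(w,w')\,w\cdot f,\qquad[w\cdot f,w'\cdot f']=\omega(w,w')\,f\cdot f' .
\]
So $\mathfrak u$ is an ideal, and its brackets lie in the central subspace spanned by the $f_j\cdot f_k$. Hence $\G_0={\rm Sp}(W_1)\exp\mathfrak u$, and $\exp\mathfrak u$ is the product of the one-parameter groups of the listed spanning matrices. By Theorem \ref{thm:known}$(iii)$, $\G_0$ is a fixed product of $O(n^2)$ groups $\exp(\R\,w\cdot w')$ with $\omega(w,w')=0$.

Fix one such pair $w,w'$. A maximal isotropic subspace containing $w$ and $w'$ contains a vector $p\notin W_0$. After rescaling $p$, none of $p$, $p+w$, $p+w'$, $p+w+w'$ lies in $W_0$. In the identity
\[
w\cdot w'=q(p+w+w')-q(p+w)-q(p+w')+q(p),
\]
the product of any two terms on the right is zero. By \eqref{eq:inU}, $\exp(\R\,w\cdot w')$ therefore lies in a product of four groups $\U_x$.
\end{proof}

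Combining Lemma \ref{lem:stable}$(d)$ with Lemmas \ref{lem:dich} and \ref{lem:group}, we obtain
\begin{equation}\label{eq:one}
\cP_{O(n^5)}(J)\supset h\,\G_0=\G_0 .
\end{equation}

\subsubsection*{A.3 Arbitrary Transfer Graphs}
Now let $\Gamma$ be arbitrary. For a cyclic component $\sigma$, \eqref{eq:one} gives $\G_\sigma\subset\cP_{O(n^5)}(J)$ for every $J$.

For an acyclic component $\sigma=\{\alpha\}$, we have $N_\alpha(t)N_\alpha(s)=0$ for all $s,t$. So $\g_\sigma=\spn\{N_\alpha(t)\}$ and $\G_\sigma=I+\g_\sigma$. Choosing a basis of $\g_\sigma$ among the $N_\alpha(t)$ with $t\in J$ gives $\G_\sigma\subset\cP_{n^2}(J)$.

\begin{lemma}\label{lem:assemble}
With $\mathfrak n=\sum_{\sigma\prec\tau}\cB_\sigma\otimes\cC_\tau$, we have $\g_0=\sum_\sigma\g_\sigma+\mathfrak n$ and $\G_0=\G_{\sigma_1}\cdots\G_{\sigma_p}(I+\mathfrak n)$. Every element of $\G_0$ is a product of $O(mn^2)$ elements of the groups $\G_\sigma$.
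\end{lemma}
\begin{proof}
We have $\cC_\sigma\cB_\tau=0$ unless $\sigma=\tau$ or $\sigma\prec\tau$. So $\mathfrak n$ is a nilpotent ideal of the associative algebra $\mathfrak n+\sum_\sigma\cB_\sigma\otimes\cC_\sigma$. It contains $(\cB_\sigma\otimes\cC_\sigma)(\cB_\tau\otimes\cC_\tau)$ whenever $\sigma\ne\tau$.

Since $\G_\sigma\subset I+\cB_\sigma\otimes\cC_\sigma$, the groups $\G_\sigma$ normalize the group $I+\mathfrak n$ and commute with each other modulo it. The two right-hand sides in the statement are thus a Lie algebra and a group, and they contain $\g_0$ and $\G_0$. It remains to produce $\mathfrak n$ and $I+\mathfrak n$.

Fix a component $\tau$. Let $\Lambda$ be the union of the components $\sigma\prec\tau$, and put $\mathfrak n_\tau=\cB_\Lambda\otimes\cC_\tau$. Note that $\cC_\tau\cB_\Lambda=0$. Call $x\in\cB_\tau$ \emph{good} if $\cC_\alpha x\neq0$ for every $\alpha$ with $\cC_\alpha\cB_\tau\ne0$. Good vectors are open and dense in $\cB_\tau$.

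We claim that $\cC_\tau$ is spanned by rows $\xi$ for which there is a good $x$ with $\xi x=0$ and $x\xi\in\g_\tau$.
\begin{itemize}
\item If $\tau=\{\alpha\}$ is acyclic, use the pairs $(b_\alpha(t),c_\alpha(t))$, omitting isolated times.
\item In case (S), use the open dense set of pairs in $W$ whose first component is good. This works because $W$ projects onto $\cB_\tau$ and onto $\cC_\tau$.
\item In case (L), use two good vectors $x$ with different hyperplanes $\cC_\tau\cap x^\perp$. They exist because $r\ge2$.
\end{itemize}

Fix such a pair $x,\xi$, and apply Lemma \ref{lem:vector} to the subsystem with inputs $\Lambda$. In this subsystem $S(x)=\Lambda$. Indeed, each vertex of $\Lambda$ has a path to $\tau$, and the last vertex $\alpha$ before the path enters $\tau$ satisfies $\cC_\alpha x\ne0$. Consequently $S(x+y)=\Lambda$ for all $y$ in an open dense subset of $\cB_\Lambda$.

For each such $y$ there is a product $g$ of at most $2n$ elements of the groups $\G_\sigma$, $\sigma\prec\tau$, with $gx=x+y$. Also $\xi g=\xi$. Hence
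\[
y\xi=g(x\xi)g^{-1}-x\xi\in\g_0,\qquad I+y\xi=g(I+x\xi)g^{-1}(I-x\xi).
\]
Every vector of $\cB_\Lambda$ is a sum of two such $y$, and $\mathfrak n_\tau^2=0$. Let $\xi$ run through a basis of $\cC_\tau$. We find that $\mathfrak n_\tau\subset\g_0$, and that each element of $I+\mathfrak n_\tau$ is a product of $O(n^2)$ elements of the groups $\G_\sigma$.

Finally, $\mathfrak n_\tau\mathfrak n_{\tau'}=0$ unless $\tau\prec\tau'$. Order the components so that $\tau'$ stands to the left of $\tau$ whenever $\tau\prec\tau'$. Then $\prod_\tau(I+M_\tau)=I+\sum_\tau M_\tau$ for all $M_\tau\in\mathfrak n_\tau$. There are at most $m$ components, and the lemma follows.
\end{proof}

Split $J$ into $O(mn^2)$ consecutive intervals, and realize one factor from Lemma \ref{lem:assemble} on each. This proves
\begin{equation}\label{eq:all}
\cP_{O(mn^7)}(J)=\G_0\qquad\text{for every interval }J .
\end{equation}

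\subsubsection*{A.4 Piecewise Constant Controls}
The following standard argument applies to \eqref{eq:sys} with arbitrary control matrices.

\begin{lemma}\label{lem:dense}
Suppose that the transition matrices of \eqref{eq:Y} across $[T/2,T]$, for some class of piecewise constant controls, are dense in $\G_0$. Then $\cR_T=\Phi(T)\G_0$. Each point is attained by a control that belongs to the class on $[T/2,T]$ and has at most $n^2+2$ further switchings.
\end{lemma}
\begin{proof}
On $\R\times\G_0$, consider the fields $\partial_t+\sum_\alpha u_\alpha N_\alpha(t)Y$ with $u$ constant. They have full Lie rank at $(0,I)$, because the derivatives $N_\alpha^{(k)}(0)$ generate $\g_0$. By Theorem \ref{thm:known}$(ii)$, at most $n^2+1$ constant pieces reach every point of a set $\{t_1\}\times\mathcal O$, where $t_1<T/2$ and $\mathcal O\subset\G_0$ is nonempty and open. Setting $u=0$ keeps $Y$ fixed until time $T/2$.

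For $g\in\G_0$, the open set $g\,\mathcal O^{-1}$ contains a transition matrix across $[T/2,T]$ from the given class. Concatenation yields $Y(T)=g$.
\end{proof}

The pulse $u_\alpha=s/\varepsilon$ on $[t,t+\varepsilon]$ turns \eqref{eq:Y}, after rescaling time, into
\[
dY/d\theta=sN_\alpha(t+\varepsilon\theta)Y,\qquad0\le\theta\le1 .
\]
As $\varepsilon\to0$, its transition matrix tends in $\G_0$ to $I+sN_\alpha(t)$. By \eqref{eq:all}, controls with $O(mn^7)$ switchings therefore satisfy the hypothesis of Lemma \ref{lem:dense}. This proves Theorem \ref{thm:coset}. \qed

\subsection*{B. Proofs of Theorem \ref{thm:structure} and the Corollaries}
\subsubsection*{B.1 Proof of Theorem \ref{thm:structure}}
The two formulas follow from Theorem \ref{thm:coset} and Lemma \ref{lem:assemble}. Part $(i)$ was shown at the beginning of A.3.

Let $\sigma$ be cyclic. For constant drift, $c_\alpha(t)b_\beta(s)=c_\alpha e^{(t-s)A}b_\beta$. For functions of the form $\lambda_\alpha(t)=\lambda_\alpha e^{-2\mu t}$, the identity in (S) reads
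\[
\lambda_\alpha c_\alpha e^{(t-s)A_\mu}b_\beta=-\lambda_\beta c_\beta e^{(s-t)A_\mu}b_\alpha ,
\]
which is equivalent to \eqref{eq:symp}. If $\sigma$ is symplectic, (S) therefore holds with
\[
w_\alpha(t)=e^{-\mu t}\big(e^{-tA_\mu}b_\alpha,\ \lambda_\alpha c_\alpha e^{tA_\mu}\big).
\]
These pairs span $W_\sigma$, and Lemma \ref{lem:group} gives $(ii)$.

Conversely, suppose that (S) holds with some functions $\lambda_\alpha$. For an arc $(\alpha,\beta)$, apply $\partial_t+\partial_s$ to the identity in (S) and divide by that identity. This gives
\[
\lambda_\alpha'(t)/\lambda_\alpha(t)=\lambda_\beta'(s)/\lambda_\beta(s)
\]
on a dense set of pairs $(t,s)$. By strong connectivity, all these logarithmic derivatives equal one constant $-2\mu$. So $\sigma$ is symplectic. A linear component must therefore satisfy (L), by Lemma \ref{lem:dich}, and Lemma \ref{lem:group} gives $(iii)$. \qed

\subsubsection*{B.2 Proof of Corollary \ref{cor:graph}}
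Let $\mathfrak p$ be the Lie algebra of matrices with the zero pattern $(i)$ and with traceless blocks on the sets $\mathrm V_a$. Its connected group consists of the matrices with that pattern whose diagonal blocks have determinant one. By Theorem \ref{thm:coset}, it suffices to prove that $\g_0=\mathfrak p$. The inclusion $\g_0\subset\mathfrak p$ holds because $\mathfrak p$ contains the controls and is normalized by $A$.

Let $\sigma_a$ be the set of controlled arcs inside $\mathrm V_a$. The graph $\Gamma$ joins $(i,j)$ to $(i',j')$ if $j=i'$ or $(j,i')$ is a drift arc, and only if $i'$ is reachable from $j$ in $\Gd$. By inserting controlled cycles, any walk in the union graph can be changed into one without two consecutive drift arcs. It follows that $\sigma_a$ is a cyclic strong component of $\Gamma$, and that $\sigma_a\prec\sigma_{a'}$ whenever $a\neq a'$ and $\mathrm V_{a'}$ is reachable from $\mathrm V_a$.

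For every $i\in\mathrm V_a$ we have $e_i\in\cB_{\sigma_a}$ and $e_i^\top\in\cC_{\sigma_a}$. So $\mathfrak n$ contains all off-diagonal blocks of $\mathfrak p$.

If $|\mathrm V_a|=2$, both arcs in $\mathrm V_a$ are controlled, and they generate $\mathfrak{sl}(\mathrm V_a)$. Otherwise $\sigma_a$ contains arcs $\alpha=(i,j)$ and $\beta=(j,l)$ with $l\ne i$. Then $c_\alpha b_\beta=1$ and $c_\beta b_\alpha=0$, which violates \eqref{eq:symp}. Hence $\sigma_a$ is linear, and again $\mathfrak{sl}(\mathrm V_a)\subset\g_0$. \qed

\subsubsection*{B.3 Proof of Corollary \ref{cor:state}}
By Theorem \ref{thm:coset}, $\cR_Tx=e^{TA}\G_0x$. Lemma \ref{lem:vector} describes $\G_0x$. The spaces $\cB_\alpha$ and $\cC_\alpha$ are invariant under $e^{TA}$, so $S(e^{TA}y)=S(y)$ for all $y$, and the formula follows. \qed

\subsection*{C. Proof of Proposition \ref{prop:converse}}
Write $B=\mathsf B_1$. If the coset formula holds, it also holds for the restriction of the system to a subspace invariant under $A$ and $B$. Adding a scalar matrix to $A$ does not affect the formula. It therefore suffices to find a drift that violates it on some $B$-invariant subspace.

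If $B$ has only one complex eigenvalue, it is nilpotent, since it is traceless. Having rank at least two, it then has a Jordan block of size at least three or two blocks of size two. So one of the following four restrictions occurs in a suitable basis.

\smallskip
\noindent{\it Case 1: $B=aI+b(E_{12}-E_{21})$ on $\R^2$, with $b\ne0$.} Take $A={\rm diag}(1,-1)$. Every nonzero trajectory satisfies $|\frac{d}{dt}\log|x|-au|\le1$. So $\|X\|\,\|X^{-1}\|\le e^{2T}$ on $\cR_T$. This quantity is unbounded on $e^{TA}\exp(\R[A,B])\subset e^{TA}\G_0$.

\smallskip
\noindent{\it Case 2: $B={\rm diag}(a,b)$ with $a\neq b$.} Take $A=E_{12}$. Then $[X(T)]_{12}>0$ for every control. But $A\in\g_0$, so $I\in e^{TA}\G_0$.

\smallskip
\noindent{\it Case 3: $B=E_{12}+E_{23}$ on $\R^3$.} Take $A=E_{22}$. Along trajectories starting at $e_3$, we have $\frac d{dt}(x_2^2-2x_1)=2x_2^2\ge0$. On the other hand, $[B,[A,B]]=2E_{13}\in\g_0$, and $x_2^2-2x_1$ is negative at $e^{TA}(I+E_{13})e_3=e_1+e_3$.

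\smallskip
\noindent{\it Case 4: $B=E_{12}+E_{34}$ on $\R^4$.} Take $A=E_{41}$. Along trajectories starting at $e_2$, we have $\frac d{dt}(x_1x_4-x_3)=x_1^2\ge0$. On the other hand, $[B,[A,B]]=2E_{32}\in\g_0$, and $x_1x_4-x_3$ is negative at $e^{TA}(I+E_{32})e_2=e_2+e_3$. \qed

\subsection*{D. Proof of Theorem \ref{thm:reduce}}
Let $F_1,\dots,F_p$ be the given rank-one nilpotent matrices, and put $\mathcal L=\spn\{\mathsf B_1,\dots,\mathsf B_m\}$. For $v\in L^1([0,T],\R^m)$, let $X_v$ be the solution of \eqref{eq:sys}. For each $t$, the map $v\mapsto e^{-tA}X_v(t)\in\G_0$ is continuous. So $X_v(T)$ always lies in the closure of $\cR_T$.

$(i)$ We may assume that $\h\ne0$. Call $v$ \emph{rich} if the matrices $X_v(t)^{-1}F_jX_v(t)$, $0\le t\le T$, span $\h$.

We first show that a rich control exists. Among all piecewise constant controls on intervals $[0,t_0]$ with $t_0<T$, choose one for which the span $\mathfrak m\subset\h$ of these matrices has maximal dimension. Let $X_0$ be the state at time $t_0$. No short extension of the control can enlarge $\mathfrak m$. Hence
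\[
e^{-s_1M_1}\cdots e^{-s_kM_k}F_j\,e^{s_kM_k}\cdots e^{s_1M_1}\in X_0\,\mathfrak m\,X_0^{-1}
\]
for all $M_i\in A+\mathcal L$ and all small $s_i\ge0$. Differentiation shows that $X_0\mathfrak mX_0^{-1}$ contains every $\ad_{M_1}\cdots\ad_{M_k}F_j$. These matrices span $\h$, so $\mathfrak m=\h$.

Richness of this control, extended to $[0,T]$, is witnessed by a nonzero determinant $\Delta(v)$ involving finitely many fixed times. The function $\Delta$ is continuous on $L^1$ and analytic along lines. So $\Delta(v_*)\ne0$ for some polynomial control $v_*$. For any polynomial control $v$, it follows that $\Delta(v+s(v_*-v))\neq0$ for all small $s\ne0$. Rich polynomial controls are therefore dense in $L^1$.

Fix a rich polynomial control $v$. Apply Theorem \ref{thm:coset} to the analytic drift $A+\sum_\alpha v_\alpha(t)\mathsf B_\alpha$ and the control matrices $F_j$. Its group is $\mathbf H$. So every point of $X_v(T)\mathbf H$ is attained by a piecewise polynomial control of \eqref{eq:sys}, and lies in the closure of $\cR_T$. Letting $v$ tend to an arbitrary control proves $(i)$.

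$(ii)$ For $P,Q\in\g$, the curve $Z(t)=e^{-tQ}e^{-tP}e^{t(P+Q)}$ satisfies
\[
\dot ZZ^{-1}=e^{-tQ}\big(e^{-tP}Qe^{tP}-Q\big)e^{tQ}\in[\g,\g]\subset\h .
\]
Hence $e^{P+Q}\mathbf H=e^Pe^Q\mathbf H$. Since $\g_0=\mathcal L+\h$, it follows that $\G_0=\exp(\mathcal L)\mathbf H$. Constant controls then show that $\cR_T\mathbf H=e^{TA}\G_0$. By $(i)$, $\cR_T$ is dense in $e^{TA}\G_0$ for every $T>0$.

The transition matrices of \eqref{eq:Y} across $[T/2,T]$ form the set $e^{-TA}\cR_{T/2}\,e^{TA/2}$, which is therefore dense in $\G_0$. Lemma \ref{lem:dense} completes the proof. \qed

\subsection*{E. Proof of Theorem \ref{thm:diag}}
Clearly $(i)$ implies $(ii)$.

\subsubsection*{E.1 Sufficiency of the Graph Condition}
Assume $(iii)$. Let $\h$ be the ideal of $\g$ generated by the controlled arcs. Diagonal matrices commute, so by Theorem \ref{thm:reduce}$(ii)$ it suffices to prove that $M=[D_l,A]$ lies in $\h$ for each $l$.

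Let $\mathrm V_0$ be the set of nodes on no cycle of $\Gc$, and let $\mathrm V_1,\mathrm V_2,\dots$ be the cyclic strong components of $\Gc$. Taking brackets along paths gives $E_{ik}\in\h$ whenever $k\ne i$ is reachable from $i$ in $\Gc$. In particular, $\mathfrak s=\bigoplus_{a\ge1}\mathfrak{sl}(\mathrm V_a)\subset\h$.

By complete reducibility of the $\mathfrak s$-module $\g$, we can write $M=M_0+M_1$, where $M_0\in\g$ commutes with $\mathfrak s$ and $M_1\in[\mathfrak s,\g]\subset\h$. The matrix $M_0$ is block diagonal and is scalar on each $\mathrm V_a$ with $a\geq1$. The matrix $M_1$ has traceless blocks on these sets and a zero block on $\mathrm V_0$. Since $M$ has zero diagonal, $M_0$ is just the $\mathrm V_0\times\mathrm V_0$ block of $M$.

Reachability in $\Gc$ is a partial order on $\mathrm V_0$. By $(iii)$, the entry
\[
[M_0]_{ik}=\big([D_l]_{ii}-[D_l]_{kk}\big)[A]_{ik},\qquad i,k\in\mathrm V_0,
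\]
vanishes unless $i$ and $k$ are distinct and comparable. Hence $M_0=M_++M_-$, where $M_+$ and $M_-^\top$ are supported on the pairs $(i,k)$ with $k\ne i$ reachable from $i$. Thus $M_+\in\h$ and $M_-^\top\in\h$, and $M_-\in\g$ is nilpotent. It remains to show that $M_-\in\h$.

Let $\mathfrak k$ be the Lie algebra generated by $M_-$ and $M_-^\top$. It is closed under transposition. With $\mathfrak i=\mathfrak k\cap\h$, we have $\mathfrak k=\R M_-+\mathfrak i$ and $[\mathfrak k,\mathfrak k]\subset\mathfrak i$. Let $Z\in\mathfrak k$ be orthogonal to $\mathfrak i$ for the inner product $\langle P,Q\rangle=\tr(P^\top Q)$. For all $P,Q\in\mathfrak k$,
\[
\langle[P^\top,Z],Q\rangle=\langle Z,[P,Q]\rangle=0 .
\]
So $Z$, and hence $Z^\top$, is central in $\mathfrak k$. Then $Z^\top M_-$ is nilpotent, which gives $\langle Z,M_-\rangle=0$. Thus $Z$ is orthogonal to all of $\mathfrak k$, and $Z=0$. We conclude that $\mathfrak i=\mathfrak k$, so $M_-\in\h$. This proves $(i)$.

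\subsubsection*{E.2 Necessity of the Graph Condition}
Let $i$ and $k$ be unrelated, with $[D_l]_{ii}\ne[D_l]_{kk}$ for some $l$. Take $A=E_{ik}\in\mathfrak{sl}(n)$. Then $[D_l,A]$ is a nonzero multiple of $A$. So $A\in\g_0$, and $I\in e^{TA}\G_0$ for every $T$.

For any control, $[X(t)]_{jk}=0$ unless $k$ is reachable from $j$ in the union graph. A path to $k$ in that graph is either entirely controlled, or a controlled path to $i$ followed by the arc $(i,k)$. Since $i$ and $k$ are unrelated, no such path starts at the head of a controlled arc leaving $i$ or $k$. Writing $d_j(t)=\sum_lv_l(t)[D_l]_{jj}$, we obtain
\[
\tfrac d{dt}[X]_{kk}=d_k(t)[X]_{kk},\qquad\tfrac d{dt}[X]_{ik}=d_i(t)[X]_{ik}+[X]_{kk}.
\]
Hence $[X(T)]_{ik}>0$, and $I\notin\cR_T$, for every $T>0$. So $(ii)$ fails. \qed

\begin{thebibliography}{99}
\bibitem{AG} M. Abdelgalil and T. T. Georgiou, Collective steering in finite time: controllability on ${\rm GL}^+(n,\R)$, arXiv:2411.18766.
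\bibitem{AKP} A. Agrachev, B. Kazandjian and E. Pozzoli, Good Lie brackets for classical and quantum harmonic oscillators, arXiv:2503.11307.
\bibitem{BP} K. Beauchard and E. Pozzoli, Small-time controllability of affine systems and quadratic Lie brackets, arXiv:2611.02293.
\bibitem{Br72} R. W. Brockett, System theory on group manifolds and coset spaces, \emph{SIAM J. Control} 10 (1972), 265--284.
\bibitem{Br83} R. W. Brockett, Linear feedback systems and the groups of Galois and Lie, \emph{Linear Algebra Appl.} 50 (1983), 45--60.
\bibitem{BH} R. Brown and S. P. Humphries, Orbits under symplectic transvections I, \emph{Proc. London Math. Soc.} 52 (1986), 517--531.
\bibitem{CCSV} E. V. Castelani, J. A. N. Cossich, A. J. Santana and E. C. Viscovini, Invariant cones for semigroups and controllability of bilinear control systems, preprint, 2021.
\bibitem{CZL} G. Cheng, W. Zhang and J.-S. Li, Combinatorics-based approaches to controllability characterization for bilinear systems, arXiv:2009.03430.
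\bibitem{Eb} S. Eberhard, Diameter of classical groups generated by transvections, arXiv:2308.07086.
\bibitem{EM} M. E. Evans and D. N. P. Murthy, Controllability of a class of discrete time bilinear systems, \emph{IEEE Trans. Automat. Control} 22 (1977), 78--83.
\bibitem{GTZ} T. Goka, T. J. Tarn and J. Zaborszky, On the controllability of a class of discrete bilinear systems, \emph{Automatica} 9 (1973), 615--622.
\bibitem{Hi} R. M. Hirschorn, Topological semigroups, sets of generators, and controllability, \emph{Duke Math. J.} 40 (1973), 937--947.
\bibitem{JK} V. Jurdjevic and I. Kupka, Control systems on semi-simple Lie groups and their homogeneous spaces, \emph{Ann. Inst. Fourier} 31 (1981), 151--179.
\bibitem{JS} V. Jurdjevic and H. J. Sussmann, Control systems on Lie groups, \emph{J. Differential Equations} 12 (1972), 313--329.
\bibitem{Kr} A. J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, \emph{SIAM J. Control} 12 (1974), 43--52.
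\bibitem{McL} J. McLaughlin, Some groups generated by transvections, \emph{Arch. Math.} 18 (1967), 364--368.
\bibitem{St} R. Steinberg, \emph{Lectures on Chevalley Groups}, Yale University, 1968.
\bibitem{TBG} A. Tsopelakos, M.-A. Belabbas and B. Gharesifard, Classification of the structurally controllable zero-patterns for driftless bilinear control systems, \emph{IEEE Trans. Control Netw. Syst.} 6 (2019).
\bibitem{W} X. Wang, B. Li, J.-S. Li, I. R. Petersen and G. Shi, Controllability and accessibility on graphs for bilinear systems over Lie groups, arXiv:2007.11929.
\bibitem{W2} X. Wang, B. Li, J.-S. Li, I. R. Petersen and G. Shi, Structural controllability on graphs for drifted bilinear systems over Lie groups, arXiv:2103.12915.
\end{thebibliography}
\end{document}
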